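# Online AUC Maximization in Any Label Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) depends on the two class distributions, and not on when each class is sampled. Yet the algorithms that maximize it in the memory of one datum rely on i.i.d. labels. We ask what this much memory can achieve on a *given* label sequence, and answer for every sequence in high dimension. Cut the sequence in two, and let $a$ and $b$ count the rarer label in each part. For the regularized hinge risk, the effective sample size is the minimum over cuts of the sum $1+a+b$. For the regularized square risk it is, up to logarithmic factors, the minimum of the product $(1+a)(1+b)$. In particular, three runs of labels can be as good as a perfect shuffle, while two cannot. Two new algorithms attain these rates, and the lower bounds hold for all algorithms.

## 1 Introduction

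AUC is the probability that a random positive example is ranked above a random negative one. Its convex surrogates are averages over pairs, which makes them hard to optimize on a stream. Early online methods store a buffer of examples [9, 17] or $d\times d$ covariance matrices [7]. Ying, Wen and Lyu [15] avoided both by a saddle point formulation of the square loss, and their algorithm SOLAM keeps only $O(d)$ numbers. Later work obtained faster rates [11, 12] and covered general convex losses by pairing consecutive examples [14].

These linear-memory guarantees assume i.i.d. labels. SOLAM, for instance, weights its updates by a running estimate of the class prior. The prior does not enter the AUC, and real labels often arrive in blocks, as when cases and controls are collected separately. Consecutive pairing then finds only one useful pair per change of label. This raises the question: *how many examples is a given label sequence worth to an algorithm with the memory of one datum?*

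Known methods that tolerate any order need many vectors. Subsampling solves a $\lambda$-regularized hinge problem to accuracy $\varepsilon$ by storing $O(1/(\lambda\varepsilon))$ examples [3], and deterministic sketches for ridge regression also keep more vectors as the accuracy increases [13]. Memory and communication lower bounds are known for worst-case streams [3, 6], one-round protocols [4] and sequences of tasks [5]. We know of no published result that determines the rate as a function of the label sequence.

In this work we determine it through two effective sample sizes, $N_\Sigma$ and $N_\Pi$. Our contributions are the following.

- For every convex Lipschitz loss, we obtain excess risk $O(1/(\lambda N_\Sigma))$ with a single $d$-dimensional vector and a sketch whose size does not depend on $d$. Here $N_\Sigma-1$ is the number of deletions needed to sort the labels.
- For smooth losses, including the square loss of [15], a second algorithm obtains $O(\log N_\Pi/N_\Pi)$. The size $N_\Pi$ can be quadratically larger than $N_\Sigma$.
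- For every label sequence, the first rate is optimal for the hinge loss, and the second is optimal for the square loss up to logarithmic factors.

Several ingredients have precedents. Zhang et al. [16] solve a sketched problem and recover the solution from the original examples. Here those examples are gone, so recovery must use new ones. Our correction step resembles the self-balancing walk of [2], and the second algorithm uses multilevel Monte Carlo [8]. The lower bound develops the idea in [4] of letting one party hold a matrix and the other choose a direction.

## 2 Method

Fix labels $y=(y_1,\dots,y_T)\in\{+,-\}^T$. The examples $x_t\sim P_{y_t}$ are independent, where $P_+$ and $P_-$ are unknown distributions on the unit ball of $\mathbb R^d$. For a convex loss $\ell$ and $\lambda>0$, let

$$F(w)=\mathbb E\,\ell\big(w^\top(p-q)\big)+\frac\lambda2\|w\|^2,\qquad (p,q)\sim P_+\otimes P_-. \tag{1}$$

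This is the regularized objective of [7, 17]. Its minimizer $w^*$ also solves the ball-constrained problem of [15] with radius $\|w^*\|$. The main cases are the hinge loss $(1-z)_+$ and the square loss $(1-z)^2$. We write $\ell'$ for the right derivative. The letters $c,C$ denote positive absolute constants whose values may change.

An *$S$-bit algorithm* reads the stream once and keeps $S$ bits between examples. As in [6], its updates and output are arbitrary measurable maps, and it has free read-only randomness. Its *excess risk* is $\mathbb EF(\hat w)-F(w^*)$.

### 2.1 Two Effective Sample Sizes

For a cut $t\in\{0,\dots,T\}$, let $a_t$ be the smaller of the two class counts in $y_1,\dots,y_t$, and let $b_t$ be the smaller count in $y_{t+1},\dots,y_T$. Define

$$N_\Sigma(y)=\min_t\,(1+a_t+b_t),\qquad N_\Pi(y)=\min_t\,(1+a_t)(1+b_t). \tag{2}$$

Clearly $N_\Sigma\le N_\Pi\le\min\{N_\Sigma^2,\,1+a_T\}$. Call a sequence *sorted* if it has at most two runs.

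**Proposition 1.** *The least number of deletions that make $y$ sorted is $N_\Sigma-1$. Each minimum in (2) is attained at a cut where $a_t$ and $b_t$ count opposite classes.*

*Proof.* Deleting the rarer label on each side of a cut leaves a sorted sequence. Conversely, if some deletions leave a sorted sequence, cut between its runs. One class has then been entirely deleted on each side.

If the same class is rarer on both sides of $t$, then $a_T=a_t+b_t$. Moving the cut to $T$ therefore increases neither expression in (2), and $b_T=0$ counts either class. □

### 2.2 Online Algorithms for an Arbitrary Label Order

We describe both algorithms as *Gram rules*. Such a rule reads at most $K$ examples. Whether it reads the current example depends only on its label and the labels of those already read. On reading $x_t$, the rule commits to a coefficient $\alpha_t$, using only the labels and inner products of the examples read so far. Its output is $\sum_t\alpha_tx_t$. One vector holds this sum, and Lemma 1 below supplies the inner products from short sketches.

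Let $p_i$ and $q_i$ be the $i$-th positive and negative examples. The first rule runs stochastic gradient descent (SGD) on the pairs $(p_i,q_i)$. It cannot output the result, since it has not kept these vectors. It therefore replays the run with later examples, separately for each class, and steers each replay toward the original trajectory. Put

$$\beta_i=\frac{2}{\lambda i(i+1)},\qquad \omega_i=\frac{2(i+1)}{(n+1)(n+2)},\qquad \pi_j=\sum_{i=j}^n\omega_i\beta_i .$$

| Replay($n$) |
| --- |
| 1. Read $p_i,q_i$ for $i\le n$. Set $v_0=V_0^\pm=W_0^\pm=0$. |
| 2. For $i=1,\dots,n$, define $\theta_i(p,q)=-\ell'(v_{i-1}^\top(p-q))$, $V_i^+=V_{i-1}^++i\theta_i(p_i,q_i)p_i$, $V_i^-=V_{i-1}^-+i\theta_i(p_i,q_i)q_i$ and $v_i=\beta_i(V_i^+-V_i^-)$. |
| 3. On the $i$-th positive $\hat p_i$ after step 1 ($i\le n$), set $c_i^+=i\theta_i(\hat p_i,q_i)-\frac13\hat p_i^\top(W_{i-1}^+-V_{i-1}^+)$ and $W_i^+=W_{i-1}^++c_i^+\hat p_i$. Add $\pi_ic_i^+\hat p_i$ to the output. |
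| 4. On the $i$-th negative $\hat q_i$ after step 1 ($i\le n$), set $c_i^-=i\theta_i(p_i,\hat q_i)-\frac13\hat q_i^\top(W_{i-1}^--V_{i-1}^-)$ and $W_i^-=W_{i-1}^-+c_i^-\hat q_i$. Add $-\pi_ic_i^-\hat q_i$ to the output. |

Table 1: The rule for Lipschitz losses. The vectors $v,V,W$ are represented by their coefficients. Steps 3 and 4 do not interact, so they may be interleaved in any order.

For a differentiable loss, the optimality condition for (1) is

$$\lambda w^*=\int h^+(x)\,x\,dP_+-\int h^-(x)\,x\,dP_-, \tag{3}$$

where $h^+(x)=-\mathbb E\ell'(w^{*\top}(x-q))$ and $h^-(x)=-\mathbb E\ell'(w^{*\top}(p-x))$. The second rule refines estimates of $h^\pm$ as the stream proceeds. Later refinements are smaller, so fewer examples suffice to integrate them.

| Multilevel($J$) |
| --- |
| 1. Read $p_i,q_i$ for $i\le2^J$ as they arrive. Set $h_{-1}^\pm=0$. For $j=0,\dots,J$, start steps 2–4 at the first time $t_j$ with $a_{t_j}=2^j$. |
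| 2. Let $v_j$ minimize $2^{-j}\sum_{i\le2^j}\ell(v^\top(p_i-q_i))+\frac\lambda2v^\top v$. |
| 3. Define $h_j^+(x)=-2^{-j}\sum_{i\le2^j}\ell'(v_j^\top(x-q_i))$ and $h_j^-(x)=-2^{-j}\sum_{i\le2^j}\ell'(v_j^\top(p_i-x))$. |
| 4. For each of the first $2^{J-j}$ examples $x$ of class $\pm$ after $t_j$, add $\pm\lambda^{-1}2^{j-J}(h_j^\pm-h_{j-1}^\pm)(x)\,x$ to the output. |

Table 2: The rule for smooth losses. An example may serve several levels.

## 3 Analysis

In the upper bounds, the algorithm is given an integer $N\ge5$ but does not know $y$. It uses

$$S_N=C\,(d+N^3\log^3N)\log N\quad\text{bits}.$$

**Theorem 1.** *Let $\ell$ be convex and $G$-Lipschitz. There is an $S_N$-bit algorithm whose excess risk is at most $CG^2/(\lambda N)$ for all $P_\pm$ and all $y$ with $N_\Sigma(y)\ge N$.*

**Theorem 2.** *Let $\ell\ge0$ be convex with a Lipschitz derivative. There is an $S_N$-bit algorithm whose excess risk is at most $C_{\ell,\lambda}\log N/N$ for all $P_\pm$ and all $y$ with $N_\Pi(y)\ge N$. The constant depends only on $\ell$ and $\lambda$.*

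The lower bounds hold even when the algorithm knows $y$.

**Theorem 3.** *Fix any $y$, any $0<\lambda\le1/4$ and $s\ge1$, and any $sd$-bit algorithm.*

*(a) For the hinge loss, if $d\ge C(N_\Sigma+s+1/\lambda)$, some $P_\pm$ give excess risk at least $c/\big(1+\lambda(N_\Sigma+s)\big)$.*

*(b) For the square loss, if $d\ge C(N_\Pi+s)$, some $P_\pm$ give excess risk at least $c\lambda/(s^2N_\Pi)$.*

Together these determine the minimax rates.

**Corollary 1.** *There are absolute constants $C_1,C_2$ with the following property. Let $N=N_\Sigma(y)$ for the hinge loss and $N=N_\Pi(y)$ for the square loss. Assume $\lambda\le1/4$, $N\ge\max\{5,1/\lambda\}$ and $d\ge C_2N^3\log^3N$. With $C_1d\log N$ bits, the minimax excess risk on $y$ is*

$$\Theta\Big(\frac1{\lambda N_\Sigma(y)}\Big)\ \text{ for the hinge loss},\qquad \tilde\Theta\Big(\frac1{N_\Pi(y)}\Big)\ \text{ for the square loss},$$

*where $\tilde\Theta$ hides powers of $\log N$ and the dependence on $\lambda$.*

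The proofs use three lemmas. The first implements a Gram rule in bounded memory.

**Lemma 1.** *Let $\ell$ be convex and $G$-Lipschitz, $A\ge G/\lambda$ and $0<\delta\le1/2$. Suppose that on $y$, for all class distributions on a unit ball of any dimension, a Gram rule has excess risk at most $\varepsilon$, $\mathbb E\|\alpha\|_1^2\le A^2$, and $\|\alpha\|_1\le KA$ surely. Then it has an implementation with excess risk at most $\varepsilon+C\delta\lambda A^2$ that uses $O\big((d+K\delta^{-2}\log\frac K\delta)\log\frac K\delta\big)$ bits.*

*Proof.* Let $\Phi$ be a $d_0\times d$ matrix of independent uniform $\pm d_0^{-1/2}$ entries. By [1], for every $x$,

$$\Pr\big(\big|\|\Phi x\|^2-\|x\|^2\big|>\delta\|x\|^2\big)\le2e^{-d_0\delta^2/12}.$$

Obtain $\phi(x)$ by projecting $\Phi x$ onto the unit ball and rounding its coordinates toward zero to multiples of $\delta/\sqrt{d_0}$. For $x,x'$ in the unit ball, put

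$$e(x,x')=|\phi(x)^\top\phi(x')-x^\top x'|\le2 .$$

Applying the tail bound to $x$, $x'$ and $x\pm x'$ shows that $e\le7\delta$ except with probability $8e^{-d_0\delta^2/12}$. Thus some $d_0=O(\delta^{-2}\log(K/\delta))$ gives $\mathbb E(e-7\delta)_+\le\delta/K^4$.

Store the labels and sketches of the examples read, and run the rule on the sketches. Use its coefficients to accumulate $w=\sum\alpha_tx_t$. Let $\tilde w=\sum\alpha_t\phi(x_t)$, and let $\tilde F$ be (1) for the sketched distributions. Conditioning on $\Phi$ gives $\mathbb E[\tilde F(\tilde w)-\min\tilde F]\le\varepsilon$. Moreover,

$$|F(w)-\tilde F(\tilde w)|\le G\sum_t|\alpha_t|\int e(x_t,x)\,d(P_++P_-)+\frac\lambda2\sum_{t,t'}|\alpha_t\alpha_{t'}|\,e(x_t,x_{t'}). \tag{4}$$

Write $e\le7\delta+(e-7\delta)_+$. Use the moment bound on $\alpha$ for the first part and the sure bound for the second. The expectation of (4) is then at most $C\delta\lambda A^2$.

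By optimality, $\lambda w^*=\mathbb E[\theta(p,q)(p-q)]$ for some function $\theta$ with $|\theta|\le G$. Define $\tilde w^*$ by replacing $p-q$ with $\phi(p)-\phi(q)$. Inequality (4), with integrals in place of sums, yields

$$\mathbb E\min\tilde F\le\mathbb E\tilde F(\tilde w^*)\le F(w^*)+C\delta G^2/\lambda .$$

Finally, round the coordinates of each increment $\alpha_tx_t$ toward zero to multiples of $\delta A/(K\sqrt d)$. This moves $w$ by at most $\delta A$, and changes $\mathbb EF(w)$ by at most $C\delta\lambda A^2$. The accumulator is now a lattice point in a ball of radius $KA$. A volume bound shows that it takes at most $(CK^2/\delta)^d$ values. □

The second lemma shows that the replay follows the original run in every fixed direction. Write $g_i=\theta_i(p_i,q_i)(p_i-q_i)$ and $V_i=V_i^+-V_i^-=\sum_{j\le i}jg_j$.

**Lemma 2.** *Let $\ell$ be convex and $G$-Lipschitz, and let $\xi_i$ be either $W_i^+-V_i^+$ or $W_i^--V_i^-$. Then*

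$$\mathbb E\,\xi_i\xi_i^\top\preceq12i^2G^2I,\qquad \mathbb E\|\xi_i\|^2\le7i^3G^2,\qquad |\mathbb E\,V_i^\top\xi_i|\le13i^3G^2 .$$

*Proof.* The two classes are symmetric, so we treat the positive one. Since $y$ is fixed, the $4n$ examples read are independent. Let $\mathcal F_i$ be generated by $p_j,q_j,\hat p_j,\hat q_j$ for $j\le i$. This filtration follows the SGD index rather than the order of arrival.

Put $M=\mathbb E\,pp^\top$ and $Q=I-M/3$, so that $0\preceq M\preceq I$ and $\operatorname{tr}M\le1$. Step 3 gives

$$\xi_i=Q\xi_{i-1}+\epsilon_i,\qquad \epsilon_i=\tfrac13(M-\hat p_i\hat p_i^\top)\xi_{i-1}+i\zeta_i,$$

where $\zeta_i=\theta_i(\hat p_i,q_i)\hat p_i-\theta_i(p_i,q_i)p_i$. Given $\mathcal F_{i-1}$ and $q_i$, the two terms of $\zeta_i$ are i.i.d. Hence $\mathbb E[\epsilon_i\mid\mathcal F_{i-1}]=0$ and $\mathbb E\zeta_i\zeta_i^\top\preceq2G^2M$.

Let $\Gamma=12i^2G^2$, and assume inductively that $\mathbb E\xi_{i-1}\xi_{i-1}^\top\preceq\Gamma I$. As $\hat p_i$ is independent of $\xi_{i-1}$, every fixed $u$ satisfies

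$$\mathbb E\big(u^\top(M-\hat p_i\hat p_i^\top)\xi_{i-1}\big)^2\le\mathbb E\big[(u^\top\hat p_i)^2(\hat p_i^\top\xi_{i-1})^2\big]\le\Gamma\,u^\top Mu .$$

Therefore $\mathbb E\epsilon_i\epsilon_i^\top\preceq(\frac29\Gamma+4i^2G^2)M=\frac59\Gamma M$, and

$$\mathbb E\xi_i\xi_i^\top\preceq\Gamma\big(Q^2+\tfrac59M\big)=\Gamma\big(I-\tfrac19(M-M^2)\big)\preceq\Gamma I .$$

This proves the first bound. It also gives $\mathbb E\|\epsilon_i\|^2\le7i^2G^2$, and the second bound follows because $Q$ is a contraction.

For $j\le i$, conditioning on $\mathcal F_j$ gives

$$\mathbb E\,g_j^\top\xi_i=\mathbb E\,g_j^\top Q^{i-j+1}\xi_{j-1}+\mathbb E\,g_j^\top Q^{i-j}\epsilon_j .$$

In absolute value, the first term is at most $G\,\mathbb E|(p_j-q_j)^\top Q^{i-j+1}\xi_{j-1}|$. This is at most $2\sqrt{12}\,jG^2$, since $p_j-q_j$ is independent of $\xi_{j-1}$. The second term is at most $2\sqrt7\,jG^2$. Thus $|\mathbb Eg_j^\top\xi_i|\le13jG^2$. Multiplying by $j$ and summing proves the third bound. □

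The third lemma limits what can be carried across a cut. Let $k,r,m$ be positive integers with $d\ge6kr$, and let $e_0,\dots,e_k$ be coordinate vectors. Draw the following independently:

- a uniformly random orthonormal system $(u_{ij})_{i\le k,\,j\le r}$ orthogonal to $e_0,\dots,e_k$;
- independent uniform signs $\sigma_1,\dots,\sigma_m$;
- independent indices $\iota_1,\dots,\iota_m\in\{1,\dots,k\}$ with $\sum_l\Pr(\iota_l=i)=m/k$ for every $i$.

Each positive example is a function of fresh coins and of $(i,j,u_{ij})$, for a fresh uniform pair $(i,j)$. Each negative example is a function of fresh coins and of $(\sigma_l,\iota_l)$, for a fresh uniform $l$. For weights $\gamma_l\ge1$ depending only on $(\iota_1,\dots,\iota_m)$, set

$$X=\frac1{mr}\sum_{l=1}^m\sum_{j=1}^r\gamma_l\sigma_lu_{\iota_lj}.$$

**Lemma 3.** *Suppose a cut has $a\le m/4$ negatives before it and $b\le kr/4$ positives after it, and let $s\le k/12$. Every estimate $\hat X$ computed from an $sd$-bit state at the cut and the remaining examples satisfies $\mathbb E\|\hat X-X\|^2\ge1/(4mr)$.*

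*Proof.* Condition throughout on the algorithm's randomness and on all the fresh coins and indices. Condition also on the pairs $(\sigma_l,\iota_l)$ used before the cut and the vectors $u_{ij}$ used after it. Call the other pairs and vectors *hidden*. The state $Z$ at the cut is then a function of the hidden vectors. The remaining examples are functions of the hidden pairs, which are independent of the hidden vectors.

Let $U$ be the matrix with columns $U_i=\frac1r\sum_{j:\,u_{ij}\text{ hidden}}u_{ij}$. Expose the hidden vectors one at a time. Each is uniform on the unit sphere of a subspace of dimension at least $d/2$. A uniform unit vector $u$ in dimension $D$ satisfies $\mathbb Ee^{g^\top u}\le e^{\|g\|^2/(2D)}$. Hence, for every matrix $B$,

$$\mathbb E\,e^{\langle B,U\rangle}\le e^{\|B\|_F^2/(rd)} .$$

Let $\bar U_z=\mathbb E[U\mid Z=z]$. Jensen's inequality gives

$$\langle B,\bar U_z\rangle\le\ln\frac1{\Pr(Z=z)}+\frac{\|B\|_F^2}{rd}.$$

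Take $B=rd\,\bar U_z/2$ and average over $z$. The entropy of $Z$ is at most $sd\ln2$, so $\mathbb E\|\bar U_Z\|_F^2\le3s/r$.

Put $\tilde U=U-\bar U_Z$ and $\rho_i=r\,\mathbb E\|\tilde U_i\|^2\in[0,1]$. Since $\|U\|_F^2\ge(kr-b)/r^2$,

$$\sum_i\rho_i\ge k-\frac br-3s\ge\frac k2 .$$

Also put $\mu_i=\frac km\sum_{l\text{ hidden}}\Pr(\iota_l=i)\in[0,1]$. Then $\sum_i\mu_i\ge k(1-a/m)\ge3k/4$.

No estimate is better than $\mathbb E[X\mid Z,\sigma,\iota]$. Averaging over the hidden signs therefore gives

$$\mathbb E\|\hat X-X\|^2\ge\mathbb E\Big\|\frac1m\sum_l\gamma_l\sigma_l\tilde U_{\iota_l}\Big\|^2\ge\frac1{m^2}\sum_{l\text{ hidden}}\mathbb E\|\tilde U_{\iota_l}\|^2=\frac1{mkr}\sum_i\mu_i\rho_i .$$

The last sum is at least $k/4$, because $\mu_i\rho_i\ge\mu_i+\rho_i-1$. □

**Proof of Theorem 1.** Take $n=\lfloor(N-1)/2\rfloor$. Since $a_T\ge N-1$, there is a first $t$ with $a_t=n$. At that time $b_t\ge N-1-n\ge n$, so Replay($n$) completes.

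Step 2 is equivalent to $v_i=v_{i-1}-\frac2{\lambda(i+1)}(\lambda v_{i-1}-g_i)$. This is SGD on $F$. Its subgradients have norm at most $4G$, because $\|g_i\|\le2G$ and $\|\lambda v_i\|\le2G$. With $D_i=\mathbb E\|v_i-w^*\|^2$, the usual one-step inequality [10] is

$$\mathbb EF(v_{i-1})-F(w^*)\le\frac{\lambda(i-1)}4D_{i-1}-\frac{\lambda(i+1)}4D_i+\frac{16G^2}{\lambda(i+1)} .$$

Multiply by $i$ and sum over $i\le n+1$, using one extra independent pair for the analysis. The sum telescopes to

$$\sum_{i=0}^n\omega_i\big(\mathbb EF(v_i)-F(w^*)\big)\le\frac{32G^2}{\lambda(n+2)} . \tag{5}$$

The output is the convex combination $\sum_{i=0}^n\omega_iw_i$, where $w_0=0$ and $w_i=\beta_i(W_i^+-W_i^-)$. Write $w_i=v_i+\beta_i\chi_i$, so that $\chi_i$ is the difference of the two errors in Lemma 2. For an independent test pair $(p,q)$, that lemma gives

$$\begin{aligned}\mathbb EF(w_i)-\mathbb EF(v_i)&\le G\beta_i\,\mathbb E|\chi_i^\top(p-q)|+\lambda\beta_i^2\Big(\mathbb EV_i^\top\chi_i+\tfrac12\mathbb E\|\chi_i\|^2\Big)\\&\le14G^2i\beta_i+40\lambda G^2i^3\beta_i^2\le\frac{188G^2}{\lambda(i+1)} .\end{aligned}$$

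By convexity and (5), the rule has excess risk at most $408G^2/(\lambda(n+2))$.

It remains to bound the coefficients $\pm\pi_jc_j^\pm$. The definitions give $j\pi_j\le4/(\lambda(n+2))$. Lemma 2 gives $\mathbb E(c_j^\pm)^2\le9j^2G^2$, and hence $\mathbb E\|\alpha\|_1^2\le(24G/\lambda)^2$. Since $I-\frac13xx^\top$ is a contraction for $\|x\|\le1$, we always have $\|\xi_j\|\le\|\xi_{j-1}\|+2jG$. Therefore $|c_j^\pm|\le j^2G$ and $\|\alpha\|_1\le8nG/\lambda$. Apply Lemma 1 with $K=4n$, $A=24G/\lambda$ and $\delta=1/N$. □

**Proof of Theorem 2.** Let $\ell'$ be $L$-Lipschitz. Since $F(w^*)\le F(0)$, we have $\|w^*\|\le R:=\sqrt{2\ell(0)/\lambda}$. Replace $\ell$ by its tangent lines outside $[-2R,2R]$. The old and new objectives have the same minimizer, and both are $\lambda$-strongly convex and $(4L+\lambda)$-smooth. Their excess risks thus agree within a factor $1+4L/\lambda$, and we may assume that $\ell$ is also $G$-Lipschitz.

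Choose $J$ with $2^{J+2}\le N<2^{J+3}$. Each $t_j$ exists because $a_T\ge N-1$. Moreover,

$$1+b_{t_j}\ge\frac N{1+2^j}\ge2^{J-j+1},$$

so $b_{t_j}\ge2^{J-j}$ and Multilevel($J$) completes.

By strong convexity, $\lambda\|v_j-w^*\|$ is at most the norm of the gradient of the empirical objective at $w^*$. This gradient is a centered average, so $\mathbb E\|v_j-w^*\|^2\le4G^2\lambda^{-2}2^{-j}$. Replacing $v_j$ by $w^*$ changes $h_j^\pm(x)$ by at most $2L\|v_j-w^*\|$ and leaves an i.i.d. average with mean $h^\pm(x)$. With $H=G(1+4L/\lambda)$, it follows that

$$\mathbb E\big(h_j^\pm(x)-h^\pm(x)\big)^2\le H^22^{-j}\qquad(\|x\|\le1,\ j\ge-1). \tag{6}$$

Consider the positive class. Let $\Delta_j=h_j^+-h_{j-1}^+$, and let $B_j$ be the set of positive positions used in step 4 at level $j$. For $t\in B_j$, put

$$Y_{j,t}=\Delta_j(x_t)x_t-\int\Delta_j(x)\,x\,dP_+ .$$

The positive examples' contribution to $\lambda\hat w$ telescopes to

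$$\int h_J^+(x)\,x\,dP_++\sum_j2^{j-J}\sum_{t\in B_j}Y_{j,t}.$$

By (6), the first term has mean squared distance at most $H^22^{-J}$ from its counterpart in (3), and $\mathbb E\|Y_{j,t}\|^2\le9H^22^{-j}$.

Each $Y_{j,t}$ is centered given the examples before $t$, so terms at different positions are orthogonal. For $j\le j'$ we have $|B_j\cap B_{j'}|\le2^{J-j'}$. The second term therefore has mean square at most

$$18H^2\,2^{-J}\sum_{j\le j'}2^{(j-j')/2}\le CH^2(J+1)2^{-J}.$$

The negative class is identical. By (3) and smoothness, the rule has excess risk at most $C_{\ell,\lambda}\log N/N$. It reads at most $2N$ examples, and $\|\alpha\|_1\le A:=4G(J+1)/\lambda$ surely. Apply Lemma 1 with $\delta=1/(N\log N)$. □

**Proof of Theorem 3.** Exchanging the classes and negating all examples leaves (1) unchanged. By Proposition 1, we may therefore assume that a minimizing cut has $a=a_t$ negatives before it and $b=b_t$ positives after it.

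Let $P$ project onto the orthogonal complement of $e_0,\dots,e_k$. We construct random instances of the form in Lemma 3 with $Pw^*=-\kappa X$ for a fixed $\kappa>0$. Strong convexity and Lemma 3, applied to $\hat X=-P\hat w/\kappa$, then give

$$\mathbb E\big[F(\hat w)-F(w^*)\big]\ge\frac\lambda2\,\mathbb E\|P\hat w-Pw^*\|^2\ge\frac{\lambda\kappa^2}{8mr}. \tag{7}$$

Some realization of the instance has at least this excess risk.

*(a)* Take $r=1$, $m=k=\lceil\max\{12s,\,4(a+b),\,1/\lambda\}\rceil$ and $\iota_l=l$. Write $u_i=u_{i1}$.

A positive example is $\frac12e_0+\eta$. Here $\eta=0$ with probability $\frac12$, and otherwise $\eta=\pm\frac12(e_i+u_i)$ with a uniform sign and index. A negative example is $-\frac12e_0$ or $\frac34e_0-\frac12\sigma_le_l$, each with probability $\frac12$, where $l$ is uniform. All these points lie in the unit ball. We claim that

$$w^*=e_0+\frac1{16\lambda k}\sum_i\sigma_i(3e_i-u_i).$$

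This vector has inner product $\sigma_i/(8\lambda k)$ with $e_i+u_i$. Against the first kind of negative, $p-q=e_0+\eta$. The margin equals $1$ if $\eta=0$, is below $1$ if $\eta=-\frac12\sigma_i(e_i+u_i)$, and is above $1$ otherwise. Against the second kind, the margin is at most $-\frac14+\frac5{32\lambda k}<1$.

Let $\theta$ be $1$, $4\lambda$ or $0$ according as the margin is below, equal to or above $1$. Since $4\lambda\le1$, the number $-\theta$ is a subgradient of the hinge loss. Now

$$\mathbb E[\theta\,(p-q)]=\lambda e_0+\frac18\Big(e_0-\frac1{2k}\sum_i\sigma_i(e_i+u_i)\Big)+\frac12\Big(-\frac14e_0+\frac1{2k}\sum_i\sigma_ie_i\Big)=\lambda w^*,$$

which proves the claim. Thus (7) applies with $\gamma_l=1$ and $\kappa=1/(16\lambda)$. It gives the lower bound $1/(2048\lambda k)$, which proves (a).

*(b)* Take $k=\lceil12s\rceil$, $m=4(1+a)$ and $r=1+\lfloor4b/k\rfloor$, so that $4b\le kr\le k+4b\le k(1+b)$. Let the $\iota_l$ be uniform. A positive example is $\pm\frac12(e_i+u_{ij})$ and a negative example is $-\sigma_le_{\iota_l}$, with uniform sign and indices.

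Put $z_i=\frac1m\sum_{l:\iota_l=i}\sigma_l$, $\nu_i=\frac1m|\{l:\iota_l=i\}|$ and $w_i=w^\top e_i$. The positive class has mean zero, so

$$F(w)=1-2\sum_iz_iw_i+\sum_i\nu_iw_i^2+\frac1{4kr}\sum_{i,j}(w_i+w^\top u_{ij})^2+\frac\lambda2\|w\|^2 .$$

The minimizer lies in the span of the $e_i$ and $u_{ij}$. Setting the derivatives to zero gives

$$w^{*\top}u_{ij}=-\frac{w_i^*}{1+2\lambda kr},\qquad w_i^*=\tau_iz_i,\qquad \tau_i=\frac2{2\nu_i+\lambda+\frac{\lambda r}{1+2\lambda kr}}\ge\frac12 .$$

Hence $Pw^*=-X/(6k)$ with $\gamma_l=6kr\,\tau_{\iota_l}/(1+2\lambda kr)\ge1$, and these weights depend only on the indices $\iota$. By (7), the excess risk is at least

$$\frac\lambda{288\,k^2mr}\ge\frac\lambda{1152\,k^2(1+a)(1+b)},$$

which proves (b). In both parts, the assumption on $d$ ensures $d\ge6kr$. □

## 4 Examples

Table 3 evaluates (2) on several sequences. An exponent denotes repetition, and we assume $m\ge1$ and $n\ge(m+1)^2$.

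| Label sequence | Runs | $N_\Sigma$ (hinge) | $N_\Pi$ (square) |
| --- | --- | --- | --- |
| $(+-)^n$ | $2n$ | $n$ | $n$ |
| $+^n-^n$ | $2$ | $1$ | $1$ |
| $+^n-^n+^n$ | $3$ | $n+1$ | $n+1$ |
| $+^n-^n+^m$ | $3$ | $m+1$ | $m+1$ |
| $+^n(-+)^m-^n$ | $2m+2$ | $m+1$ | $m+1$ |
| $+^n-^m+^n-^n$ | $4$ | $m+1$ | $m+1$ |
| $+^n-^m+^n-^n+^m$ | $5$ | $2m+1$ | $(m+1)^2$ |

Table 3: Effective sample sizes.

On the third sequence, Theorem 1 gives the rate $1/(\lambda n)$ with $\tilde O(d+n^3)$ bits, whereas subsampling stores order $n$ full vectors. For $\lambda\le1/4$, $n\ge1/\lambda$ and $d\ge Cn$, unlimited memory cannot improve this rate. Indeed, the proof of Theorem 3(a) restricts memory only at the cut, and it applies to the cut $t=0$. On the second sequence, the same accuracy requires $\Omega(nd)$ bits once $\lambda n$ is large.

The number of runs does not determine the rate, as the third, fourth and fifth rows show. The last two rows separate the losses. Appending $m$ positive examples roughly doubles the effective sample size for the hinge loss and squares it for the square loss.

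## 5 Conclusion

We determined how the order of the labels affects AUC maximization with the memory of one datum in high dimension. The rate is set by the worst cut of the label sequence, through a sum of minority counts for the hinge loss and a product for the square loss.

Three limitations suggest further work. First, the upper bounds use an additional $\tilde O(N^3)$ bits, so the characterization requires $d$ to be large compared with the effective sample size. The quadratic memory bounds of [6] suggest that lower dimensions behave differently. Second, the lower bounds concern the regularized risk (1) and the recovery of $w^*$. They do not exclude a scorer of much larger norm with a good AUC. Third, for the square loss we have not determined the logarithmic factors or the dependence on $\lambda$.
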